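\documentclass[11pt]{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\,\mathrm{d}m}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}^1}
\DeclareMathOperator{\ind}{index}

\begin{document}
\begin{frontmatter}

\title{A linear Morse index bound for the excitation energy of real states of repulsive Bose--Einstein condensates in planar harmonic traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real-valued stationary states of a repulsive Bose--Einstein condensate in a harmonic trap are studied as constrained critical points of the Gross--Pitaevskii energy. In two dimensions, it is proved that the energy and the chemical potential of every state of Morse index $k$ exceed those of the ground state by at most $C(k+1)$, where $C$ depends on the trap but not on the interaction strength $\beta$. No symmetry, nondegeneracy or a priori energy bound is assumed. The converse fails: in the isotropic planar trap, along a sequence $\beta\to\infty$, there are states with bounded excitation energy and unbounded index, and they lie below states of much smaller index. Thus the numerically observed ordering of excited states by their indices is not a general law. Finally, in dimensions $d=2,3$, states of index $k$ are shown to have the Thomas--Fermi energy to leading order as $\beta\to\infty$ if and only if $k=o(\beta^{2d/(d+2)})$.
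\end{abstract}

\begin{keyword}
Bose--Einstein condensates, excited states, constrained saddle points, Morse index, Thomas--Fermi limit, Allen--Cahn equation
\end{keyword}
\end{frontmatter}

\section{Introduction}

In mean-field theory, the stationary states of a Bose--Einstein condensate (BEC) are the critical points of the Gross--Pitaevskii (GP) energy on the unit sphere of $L^2$ \cite{BC}. Physics sorts them by energy or by chemical potential, while saddle search algorithms sort them by Morse index. Without interaction the two classifications are compatible, since the index of an eigenfunction counts the eigenvalues below it. With interaction the spectral theorem is lost, and it is not clear that a state of low index has low energy.

This matters for computation. Building on the gentlest ascent dynamics of E and Zhou \cite{EZ}, Liu, Xie and Yuan \cite{LXY} designed a constrained gentlest ascent dynamics (CGAD) whose linearly stable steady states are constrained saddle points of a prescribed index; see also \cite{YHZ,ZLQ}. They asked whether the index orders the energies and chemical potentials of excited states, and settled the linear case. In their nonlinear experiments in one and two dimensions, a larger index always came with a larger energy and chemical potential. In one dimension they also observed that, at fixed index, the ratios of these quantities to their ground state values tend to one as the interaction strength $\beta$ grows.

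For large $\beta$ the ground state is well understood \cite{IM,KS}. Particular excited states have also been analyzed, such as chains of dark solitons in one dimension \cite{Pel} and, asymptotically and numerically, the first excited state \cite{BR}. These works do not estimate an arbitrary state of given index. Closer to that problem is the theory of the Allen--Cahn equation. Wang and Wei \cite{WW} proved that entire planar solutions of finite index have finitely many ends and linear energy growth. Higher dimensions, and the relation between the index and the number of ends, are treated in \cite{LWWW,FMI,FMIII}. Those results concern a single entire solution. The singular limit theory with variable coefficients, as developed in \cite{CM,Gas,FS}, assumes a bound on the energy as well as on the index. In a trap the energy bound is precisely what is wanted, and it is not a local matter: many well-separated transition layers can coexist stably in a small ball.

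In this paper we consider real-valued states in a harmonic trap with $\beta\ge0$. Write $E_g,\mu_g$ for the energy and chemical potential of the ground state. Our main result, Theorem~\ref{thm:main}, is that in two dimensions every state $\phi$ satisfies
\begin{equation}\label{eq:intro}
E(\phi)-E_g\le C\big(\ind(\phi)+1\big),\qquad \mu(\phi)-\mu_g\le C\big(\ind(\phi)+1\big),
\end{equation}
with $C$ independent of $\beta$, although $E_g$ grows like $\sqrt\beta$. Theorem~\ref{thm:counter} shows that in the isotropic planar trap, which is one of the test cases of \cite{LXY}, there is no converse bound and the ordering by index fails for a sequence $\beta\to\infty$. Theorem~\ref{thm:TF} determines, in two and three dimensions, the exact range of indices for which $E(\phi)/E_g\to1$.

The proof of \eqref{eq:intro} uses the index twice. First, the index bounds a measure which records how far the state is from a union of noninteracting dark solitons. If the energy were much larger than the index, most nodal lines would therefore follow geodesics of a metric determined by the trap, and many would follow the same one. Second, the convexity of the trap makes that geodesic unstable, and a fixed fraction of these lines then contribute independent negative directions.

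Section~\ref{sec:def} fixes the setting and reduces the problem to a mass deficit. The defect measure is estimated in section~\ref{sec:defect}. The three theorems are proved in sections~\ref{sec:TF}, \ref{sec:main} and \ref{sec:counter}, and section~\ref{sec:end} lists what remains open. Three technical lemmas are proved in the appendices.

\section{Excited states and Morse indices}\label{sec:def}

Let $d\in\{2,3\}$, $\beta\ge0$ and $V(x)=\frac12\sum_{i=1}^d\gamma_i^2x_i^2$ with $\gamma_i>0$. Euclidean derivatives are denoted by $D$. Set $X=\{\phi\in H^1(\R^d;\R):\int V\phi^2<\infty\}$, $S=\{\phi\in X:\int\phi^2=1\}$ and
\[
E(\phi)=\int_{\R^d}\Big(\frac12|D\phi|^2+V\phi^2+\frac\beta2\phi^4\Big)\mathrm{d}x .
\]

\begin{definition}
A stationary state is a function $\phi\in S$ such that
\begin{equation}\label{eq:GP}
-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\mu\phi ,
\end{equation}
where necessarily $\mu=\mu(\phi)=E(\phi)+\frac\beta2\int\phi^4$. Its Morse index $\ind(\phi)$ is the largest dimension of a subspace of $\{\xi\in X:\int\xi\phi=0\}$ on which $\int\big(\frac12|D\xi|^2+(V+3\beta\phi^2-\mu)\xi^2\big)$ is negative definite. Its excitation energy is $E(\phi)-E_g$.
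\end{definition}

This is the index used in \cite{LXY}. Let $\beta>0$, so that $\mu>\frac12\sum\gamma_i$. Put
\[
\eps=1/\mu,\qquad \phi(x)=\sqrt{\mu/\beta}\;u(x/\sqrt\mu),\qquad \rho=1-V,\qquad\Omega=\{\rho>0\}.
\]
Then \eqref{eq:GP} and the normalization become
\begin{equation}\label{eq:u}
\eps^2\Delta u+2(\rho-u^2)u=0,\qquad \beta=\mu^{1+d/2}\int u^2 .
\end{equation}
Conversely, every nonzero solution $u\in X$ of the differential equation gives a stationary state for this value of $\beta$.

We use the following standard facts \cite{BO,IM,KS}. Solutions in $X$ are smooth and decay exponentially. There is a unique positive solution $\eta=\eta_\eps$. It satisfies $\eta\le1$ and minimizes $J(u)=\int\big(\frac{\eps^2}2|Du|^2-\rho u^2+\frac12u^4\big)$. A nonnegative subsolution in $X$ lies below any positive supersolution in $X$. In particular, by the strong maximum principle, $|u|<\eta$ unless $u=\pm\eta$, which corresponds to the ground state.

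Fix an exhaustion of $\Omega$ by compact sets $K_0=\{V\le3/4\},K_1,K_2,\dots$, each in the interior of the next. The letter $K$ denotes any compact subset of $\Omega$. Positive constants $c,C$ may depend on $V$ and on such sets, and local estimates are asserted for $\eps\le\eps_0(K)$.

\begin{lemma}\label{lem:eta}
Let $w_\eps$ solve the differential equation in \eqref{eq:u} in an open set $U\subset\Omega$, with $0<w_\eps\le1$. Then $w_\eps=\sqrt\rho+O(\eps^2)$ in $C^j_{\rm loc}(U)$ for every $j$.
\end{lemma}

The proof is in \ref{app:eta}. Testing the equation of $\eta$ with $\eta$ gives
\[
\int_{\R^d\setminus\Omega}(\eta^4+|\rho|\eta^2)\le\int_\Omega(\rho-\eta^2)\eta^2 .
\]
Hence $\int\eta^2\le C$ for all $\eps$, and $\eta^2\to\rho_+$ in $L^1$ as $\eps\to0$. By \eqref{eq:u}, $\mu_g$ is therefore comparable to $1+\beta^{2/(d+2)}$. We measure the mass deficit of $u$ by
\[
\delta=1-\frac{\int u^2}{\int\eta^2},\qquad A=\frac1\eps\int(\eta^2-u^2).
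\]
Always $\eps A\le C$, and $A$ is comparable to $\mu\delta$ when $\eps$ is small.

\begin{lemma}\label{lem:deficit}
Let $\beta>0$ and let $\phi$ be a stationary state.
\begin{itemize}
\item[(a)] $0\le\mu-\mu_g\le\mu\delta$ and $0\le E(\phi)-E_g\le2\mu\delta$.
\item[(b)] If $\beta$ is larger than a constant depending on $V$, then $\mu\delta\le(d+2)(\mu-\mu_g)$.
\item[(c)] $\int_{K_0}(\eta^2-u^2)\ge\eps A/3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi_t$ be the positive solution of \eqref{eq:GP} with $t$ in place of $\mu$, and let $N(t)=\int\psi_t^2$. Then $\beta\psi_t^2\le t$, $N(\mu_g)=1$ and $N(\mu)=1/(1-\delta)\ge1$.

(a) For $s>1$, the function $\sqrt s\,\psi_t$ is a subsolution for the parameter $st$, so $N(st)\ge sN(t)$. This gives $\mu\ge\mu_g$ and $1-\delta\le\mu_g/\mu$. The functional $E-\mu\|\cdot\|_{L^2}^2$ is minimized by $\psi_\mu$ and equals $-\frac\beta2\int\psi^4$ at any of its critical points $\psi$. Thus
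\[
E(\phi)-E_g\le\frac\beta2\int(\psi_\mu^4-\phi^4)\le\frac{\mu\delta}{1-\delta}.
\]
This suffices if $\delta\le1/2$. Otherwise use $E(\phi)\le\mu$.

(b) For large $t$, Lemma~\ref{lem:eta} gives $V+\beta\psi_t^2\ge3t/4$ everywhere. For $s>1$, the function $\psi=s\psi_t(\cdot/s)$ then satisfies
\[
(-\tfrac12\Delta+V+\beta\psi^2)\psi\ge t\big(\tfrac34s^2+\tfrac14s^{-2}\big)\psi\ge st\,\psi .
\]
Hence $N(st)\le s^{d+2}N(t)$, and $1-\delta\ge(\mu_g/\mu)^{d+2}\ge1-(d+2)(1-\mu_g/\mu)$.

(c) Testing \eqref{eq:u} with $u$ and with $x\cdot Du$ yields $\int(4V-2)u^2+(2-\frac d2)\int u^4=0$. Subtracting this from the same identity for $\eta$, we get $\int V(\eta^2-u^2)\le\frac12\int(\eta^2-u^2)$. Now apply Chebyshev's inequality.
\end{proof}

Part (c) allows us to work on compact subsets of $\Omega$ and avoid the edge of the condensate.

\section{The defect measure}\label{sec:defect}

\subsection{A weighted Allen--Cahn equation}

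Let $u\ne\pm\eta$ correspond to a state of index $k$. Following Lassoued and Mironescu \cite{LM}, write $u=\eta v$, so that $|v|<1$. The symbols $\nabla$, $\nabla^2$, their norms and $\langle\cdot,\cdot\rangle$ refer to the metric $\eta^2\mathrm{d}x^2$. Balls, $\cH$ and unit-speed parametrizations remain Euclidean. Set
\[
\mathrm{d}m=\eta^4\mathrm{d}x,\qquad \cL=\eta^{-4}\operatorname{div}(\eta^2D\,\cdot\,),\qquad h=1-v^2 .
\]
The equation of $\eta$ gives, for any function $\eta v\in X$,
\begin{equation}\label{eq:LM}
J(\eta v)-J(\eta)=\frac\eps2F(v),\qquad F(v)=\int\big(\eps|\nabla v|^2+\eps^{-1}h^2\big)\dm .
\end{equation}
Our solution therefore satisfies $\eps^2\cL v+2vh=0$, and its second variation is a positive multiple of
\[
Q(\psi)=\int\big(|\nabla\psi|^2+2\eps^{-2}(3v^2-1)\psi^2\big)\dm .
\]
The normalization removes only one direction, so $Q$ has index at most $k+1$. In particular, \emph{at most $k+1$ functions with disjoint supports can have $Q<0$.}

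Define $z$ and $G$ by
\[
v=\tanh(z/\eps),\qquad G=|\nabla z|^2-1 .
\]
For a single flat soliton in a uniform background, $z$ is affine and $G=0$. Up to a positive factor, $G$ is the discrepancy in Modica's estimate \cite{Mod}. The positive functions $1\pm v$ solve linear equations whose coefficients are uniformly smooth at scale $\eps$. Harnack's inequality and Schauder estimates give
\begin{equation}\label{eq:zbound}
|D^jz|\le C\eps^{1-j}\quad\text{on }K,\qquad j=1,2,3 .
\end{equation}

The operator $\cM=\cL-4\eps^{-1}v\langle\nabla z,\nabla\cdot\rangle$ is symmetric with respect to $h^2\dm$. From $\nabla v=h\nabla z/\eps$ we obtain
\begin{equation}\label{eq:z}
\eps\cL z=2vG,\qquad \eps\cM z=-2v(1+|\nabla z|^2),\qquad \eps^2\cL h=4h-(4+2|\nabla z|^2)h^2 .
\end{equation}
The weighted Bochner formula and the first of these identities give
\begin{equation}\label{eq:Bochner}
\tfrac12\cM G=|\nabla^2z|^2+2\eps^{-2}h(1+G)G+\mathcal R .
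\end{equation}
Here $\mathcal R$ is the Bakry--\'Emery Ricci tensor evaluated at $\nabla z$, which is bounded on $K$ by Lemma~\ref{lem:eta}. The third identity reads $-\cL h+2\eps^{-2}(3v^2-1)h=2\eps^{-2}h^2G$. Hence, for compactly supported Lipschitz $\varphi$,
\begin{equation}\label{eq:Qh}
Q(h\varphi)=\int\big(h^2|\nabla\varphi|^2+2\eps^{-2}h^3G\varphi^2\big)\dm .
\end{equation}
The use of $1-v^2$ as a test function is known for stable entire solutions; cf.\ \cite{Vil}. Finally,
\begin{equation}\label{eq:mass}
\int h\dm\le\eps A,\qquad \int_{K_1}h^2\dm\ge c\,\eps A .
\end{equation}
The first bound follows from $\eta\le1$. For the second, test the equation of $h$ with a cutoff between $K_0$ and $K_1$, and use Lemma~\ref{lem:deficit}(c).

\subsection{Control of the defect by the index}

\begin{definition}
The defect measure is $\mathrm{d}\nu=\big(h^2|\nabla^2z|^2+\eps^{-2}h^3|G|\big)\dm$.
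\end{definition}

We need the decomposition theorem of Grigor'yan, Netrusov and Yau \cite{GNY}. Given a finite nonatomic measure on $\R^d$ and an integer $n\ge1$, there are $n$ annuli $\mathcal A_i=\{r_i\le|x-x_i|<R_i\}$, each carrying at least a fraction $c_d/n$ of the total mass, such that the doubles $2\mathcal A_i=\{r_i/2\le|x-x_i|<2R_i\}$ are disjoint.

\begin{lemma}\label{lem:defect}
$\nu(K)\le C\big((k+1)^{2/d}+\sqrt\eps\,A\big)$.
\end{lemma}

\begin{proof}
Let $\mathrm{d}\nu_\pm=\eps^{-2}h^3G_\pm\dm$. Choose a cutoff $0\le\zeta\le1$, equal to $1$ on $K$, with support $K'\subset\Omega$. Then $|\cM\zeta|\le C/\eps$. Separating the sets $h\ge\sqrt\eps$ and $h<\sqrt\eps$, and using \eqref{eq:zbound} and \eqref{eq:mass}, we have
\begin{equation}\label{eq:interp}
\eps^{-1}\int_{K'}h^2G_\pm\dm\le\sqrt\eps\,\nu_\pm(K')+C\sqrt\eps A .
\end{equation}
By \eqref{eq:Bochner} and Kato's inequality, $\frac12\cM G_+\ge2\eps^{-2}hG_+-C$ on $K'$. Integration against $\zeta h^2\dm$ gives
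\[
\nu_+(K)\le C\eps A+C\eps^{-1}\int_{K'}h^2G_+\dm .
\]
Since $G$ is bounded, this shows $\nu_+\le CA$ on every compact set. Using that bound on $K'$ in \eqref{eq:interp} improves it to $\nu_+(K)\le C\sqrt\eps A$, again for every $K$.

Apply the decomposition theorem to $\nu_-|_K$ with $n=2(k+1)$. Take cutoffs $0\le\varphi_i\le1$, equal to $1$ on $\mathcal A_i$ and supported in $2\mathcal A_i$, with $\int|D\varphi_i|^d\le C$. By H\"older's inequality, $\sum_i\int|\nabla(\zeta\varphi_i)|^2\dm\le Cn^{2/d}$. At least $k+1$ of the functions $h\zeta\varphi_i$ have $Q\ge0$. Summing \eqref{eq:Qh} over them, we find
\[
c\,\nu_-(K)\le Cn^{2/d}+2\nu_+(K').
\]
Lastly, integrating \eqref{eq:Bochner} against $\zeta h^2\dm$ and using \eqref{eq:interp} gives
\[
\int_Kh^2|\nabla^2z|^2\dm\le C(\nu_++\nu_-)(K')+C\sqrt\eps A .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
Consider solutions with $\eps_n\to0$ and points $x_n\to x\in\Omega$ such that $z_n(x_n)=O(\eps_n)$ and $\eps_n^{2-d}\nu_n(B_{\eps_n}(x_n))\to0$. Then a subsequence of $z_n(x_n+\eps_n\,\cdot)/\eps_n$ converges in $C^2_{\rm loc}(\R^d)$ to an affine function $\bar z$ with $|D\bar z|^2=\rho(x)$.
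\end{lemma}

\begin{proof}
By \eqref{eq:zbound} and \eqref{eq:z}, a subsequence converges to an entire solution of $\Delta\bar z=2\tanh\bar z\,(|D\bar z|^2-\rho(x))$. In the unit ball, $D^2\bar z=0$ and $|D\bar z|^2=\rho(x)$. Since $\bar z$ is analytic, these identities hold everywhere.
\end{proof}

\section{The range of the Thomas--Fermi law}\label{sec:TF}

\begin{theorem}\label{thm:TF}
Let $d\in\{2,3\}$ and let $V$ be harmonic.
\begin{itemize}
\item[(a)] For $\beta>0$ and any real stationary state of index $k$, both $E(\phi)$ and $\mu(\phi)$ are comparable to $\beta^{2/(d+2)}+(k+1)^{1/d}$, with constants depending only on $V$.
\item[(b)] Let $\beta_n\to\infty$ and let $\phi_n$ be real stationary states of index $k_n$. With $E_g,\mu_g$ evaluated at $\beta_n$, the following are equivalent:
\[
\text{(i) }k_n=o\big(\beta_n^{2d/(d+2)}\big);\qquad\text{(ii) }E(\phi_n)/E_g\to1;\qquad\text{(iii) }\mu(\phi_n)/\mu_g\to1 .
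\]
When they hold, $u_n^2\to\rho_+$ in $L^1$ and $\mu(\phi_n)/E(\phi_n)\to(d+4)/(d+2)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that, along any sequence of states,
\begin{equation}\label{eq:claim}
\eps^d(k+1)\to0\quad\Longrightarrow\quad\delta\to0 .
\end{equation}
By Lemma~\ref{lem:defect}, $\theta:=(\eps^2\nu(K_1))^{1/2}+\eps\to0$. Fix $M\ge1$ and consider the cubes of a grid of side $M\eps$ that meet $K_0$. Those whose $\eps$-neighborhood has defect above $\theta\eps^{d-2}$ have total volume at most $CM^d\theta\to0$. On any other cube, either $|z|\ge M\eps$ throughout, or Lemma~\ref{lem:flat} applies. In both cases the mean of $h$ on the cube is eventually at most $C/M$, uniformly over the cubes. As $M$ is arbitrary, $\int_{K_0}h\to0$. Lemma~\ref{lem:deficit}(c) now gives \eqref{eq:claim}.

For the opposite direction put $W=(\rho-3u^2)_+$. This function is at most $1$ and is supported in $\overline\Omega$. The index is at most the number of negative Neumann eigenvalues of $-\Delta-2\eps^{-2}W$ on a fixed cube containing $\Omega$. For $d=2,3$, the Birman--Solomyak estimate \cite{BS} bounds this number and gives
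\begin{equation}\label{eq:BS}
k\le C+C\eps^{-d}\|W\|_{L^2}^{d/2}.
\end{equation}

(a) By \eqref{eq:claim}, there is $c$ such that $\eps^d(k+1)\le c$ implies $\delta\le1/2$, and then $\mu\le2\mu_g$ by Lemma~\ref{lem:deficit}(a). Thus $\mu\le C(\mu_g+(k+1)^{1/d})$ for every state. The reverse bound follows from $\mu\ge\mu_g$ and \eqref{eq:BS}. Moreover $E\le\mu\le2E$.

(b) Condition (i) implies $\delta\to0$ by \eqref{eq:claim}, and hence (ii) by Lemma~\ref{lem:deficit}(a). Identity \eqref{eq:LM}, used with $\eps=1/\mu_g$, shows that $E(\phi)-E_g\ge\frac\beta2\int(\phi^2-\phi_g^2)^2$, where $\phi_g$ is the ground state. Therefore
\[
\big|\sqrt{\mu-E}-\sqrt{\mu_g-E_g}\big|\le\sqrt{E-E_g},
\]
so (ii) implies (iii). Under (iii), Lemma~\ref{lem:deficit}(b) gives $\delta\to0$. Then $u^2\to\rho_+$ in $L^1$, so $W\to0$ in $L^2$, and (i) follows from \eqref{eq:BS}. The last assertion follows from $E/\mu=1-\int u^4/(2\int u^2)$ and $\int\rho_+^2/\int\rho_+=4/(d+4)$.
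\end{proof}

\section{The linear bound in two dimensions}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d=2$ and let $V$ be harmonic. There is $C=C(\gamma_1,\gamma_2)$ such that, for every $\beta\ge0$, every real stationary state $\phi$ of index $k$ satisfies
\[
0\le E(\phi)-E_g\le C(k+1),\qquad 0\le\mu(\phi)-\mu_g\le C(k+1).
\]
\end{theorem}

\subsection{Nodal lines and geodesics}

Let $w=\rho^{3/2}$. By a geodesic we mean a critical curve of the weighted length $\int w\,\mathrm{d}\cH$ in $\Omega$. At Euclidean unit speed its equation is $\gamma''=(D\log w)^\perp$, where $\perp$ denotes the component normal to the curve. Define
\[
Z=\{x\in\Omega:z(x)=0,\ |\nabla z(x)|>1/2\},\qquad f(x)=\eps^{-1}\nu(B_\eps(x))+\eps .
\]
The set $Z$ is an embedded one-dimensional manifold. It is essential that the next estimate is linear in the defect. Its proof is in \ref{app:curv}.

\begin{lemma}\label{lem:curv}
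At every zero of $z$ in $K$, one has $\eps^{-1}|G|+|DG|\le Cf$. Every unit-speed arc $\alpha$ in $Z\cap K$ satisfies
\begin{equation}\label{eq:ode}
|\alpha''-3(D\log\eta)^\perp|\le Cf(\alpha).
\end{equation}
\end{lemma}

By \eqref{eq:zbound}, in a square of side $c\eps$ about any point of $Z\cap K$, suitably rotated, the zero set is a single graph of slope at most one. Hence $Z\cap K$ has length at most $C\eps$ in each ball of radius $\eps$. Also $h\ge c$ within distance $\eps$ of $Z\cap K$. Write $Y^\eps$ for the $\eps$-neighborhood of a set $Y$. Fubini's theorem gives, for Borel sets $Y\subset Z\cap K$,
\begin{equation}\label{eq:Fubini}
\eps\cH(Y)\le C\int_{Y^\eps}h\dm,\qquad \int_Yf\,\mathrm{d}\cH\le C\nu(Y^\eps)+C\int_{Y^\eps}h\dm .
\end{equation}

The following consequence of the convexity of $V$ is proved in \ref{app:geo}.

\begin{lemma}\label{lem:geo}
A maximal geodesic without transversal self-intersections contains a compact embedded arc that is unstable. That is, some normal variation supported in the interior of the arc has negative second variation of weighted length.
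\end{lemma}

\subsection{Instability of a strip}

Fix an unstable embedded geodesic arc. Take Fermi coordinates $(s,y)$ along it for the metric $\rho\,\mathrm{d}x^2$, with $s$ in a compact interval $I$, so that $\rho\,\mathrm{d}x^2=b^2\mathrm{d}s^2+\mathrm{d}y^2$. A graph $y=y(s)$ has weighted length $\int\rho\sqrt{b^2+y'^2}\,\mathrm{d}s$. Instability therefore provides a smooth $\chi$, supported in the interior of $I$, with
\begin{equation}\label{eq:second}
q:=\int_I\Big(\frac\rho b\,\chi'^2+(\rho b)_{yy}\,\chi^2\Big)\Big|_{y=0}\mathrm{d}s<0 .
\end{equation}

\begin{lemma}\label{lem:strip}
Let $\eps_n\to0$. Suppose that $Z_n$ contains three disjoint graphs over $I$ whose $C^1$ norms tend to zero. Let $\Sigma_n$ be the closed region between the outer two, and assume $\nu_n(\Sigma_n^{\eps_n})\to0$. Then, for large $n$, some Lipschitz function supported in $\Sigma_n$ has $Q_n<0$.
\end{lemma}

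The test function is a truncated directional derivative, a device also used for entire solutions in \cite{WW}. Here the derivative does not solve the linearized equation, and the resulting terms must be computed.

\begin{proof}
We omit the subscript $n$.

\emph{Step 1: the layers in $\Sigma$.} Since $|G|\le C\eps f\to0$ at the zeros in $\Sigma$, all these zeros belong to $Z$. The area of $\Sigma^\eps$ tends to zero, so \eqref{eq:Fubini} gives $\int_{Z\cap\Sigma}f\,\mathrm{d}\cH\to0$.

Take any sequence of zeros in $\Sigma$ lying over a compact subset of the interior of $I$. Follow $Z$ from them for a small fixed length $r$, stopping earlier if the curve closes up. The curve cannot cross the bounding graphs, so it stays in $\Sigma$. By \eqref{eq:ode}, its tangent turns by at most $Cr+o(1)$, so it does not close up. A subsequence converges in $C^1$ to a geodesic, which must lie in $\{y=0\}$. Consequently $z_s\to0$ and $|z_y|\to1$ uniformly at such zeros.

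Choose a compact interval $I'$ in the interior of $I$ whose interior contains $\operatorname{supp}\chi$. Over $I'$, the zeros in $\Sigma$ form finitely many disjoint graphs, at least three, on which the sign of $z_y$ alternates. Select three consecutive ones. Replacing $v$ by $-v$ if needed, we may assume the signs are $-,+,-$. Let $\Sigma'$ be the region over $I'$ between the outer two. By Lemma~\ref{lem:flat}, for each fixed $M$ the set $\Sigma'\cap\{|z|\le M\eps\}$ consists of three layers of width $O(\eps)$ along these graphs. Uniformly, $(z_s,z_y)\to(0,1)$ in the middle layer and $(z_s,z_y)\to(0,-1)$ in the other two.

\emph{Step 2: the region between the layers.} By \eqref{eq:z}, $\cM|z|\le-c/\eps$ where $|z|\ge\eps$. Integrate this against $\varphi^2h^2\dm$ and use the Cauchy--Schwarz inequality. For Lipschitz $\varphi$ supported in $\Sigma'$ and vanishing where $|z|\le\eps$, we obtain the Hardy inequality
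\[
\int h^2\varphi^2\dm\le C\eps^2\int h^2|\nabla\varphi|^2\dm .
\]
Step 1 allows the choice $\varphi=\chi(\frac34-|z_y|)_+\mathbf 1_{\Sigma'}$, which gives
\begin{equation}\label{eq:ridge}
\eps^{-2}\int_{\Sigma'\cap\{|z_y|\le1/2\}}\chi^2h^2\dm\le C\nu(\Sigma')+C|\Sigma'|\to0 .
\end{equation}
Next let $\chi_1(s)$ be a cutoff supported in $I'$ and equal to $1$ on $\operatorname{supp}\chi$. For $M\ge1$, the choice $\varphi=\chi_1\min\{(|z|/\eps-M)_+,1\}\mathbf 1_{\Sigma'}$ gives
\begin{equation}\label{eq:tail}
\limsup\ \eps^{-1}\int_{\Sigma'\cap\{|z|\ge(M+1)\eps\}}\chi_1^2h^2\dm\le Ce^{-4M}.
\end{equation}

\emph{Step 3: the test function.} Put $a_0=\eta^4b/\rho$, $a_1=\eta^2/b$ and $a_2=\eta^2b$. Integrals in this step are taken with respect to $\mathrm{d}s\,\mathrm{d}y$, and a dot denotes $\partial_y$. We have
\[
(a_1v_s)_s+(a_2v_y)_y+2\eps^{-2}a_0vh=0,\qquad
Q(\psi)=\int a_1\psi_s^2+a_2\psi_y^2+2\eps^{-2}a_0(3v^2-1)\psi^2 .
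\]
Let $\Sigma_+=\Sigma'\cap\{v_y>0\}$ and $\psi=\chi v_y\mathbf 1_{\Sigma_+}$. This function is Lipschitz, because $v_y<0$ on the graphs bounding $\Sigma'$. Differentiate the equation in $y$ and test with $\chi\psi$. Using $2vhv_y=-hh_y$, we get
\begin{align}
Q(\psi)={}&\int_{\Sigma_+}\Big[a_1\chi'^2v_y^2-2\chi\chi'\dot a_1v_sv_y+\frac{\chi^2}2\big(\ddot a_1v_s^2+\ddot a_2v_y^2+\eps^{-2}\ddot a_0h^2\big)\Big]-\int_{\Sigma_+}\chi^2T_y,\label{eq:Qpsi}\\
T={}&\tfrac12\big(\dot a_1v_s^2+\dot a_2v_y^2+\eps^{-2}\dot a_0h^2\big).\notag
\end{align}
By \eqref{eq:zbound}, $|T|\le C\eps^{-2}h^2$ and $|T_y|\le C\eps^{-3}h^2$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Integration by parts in $y$ gives
\[
\int_{\Sigma_+}\chi^2T_y=\int_{\Sigma_+}\chi^2\big[(1-\vartheta(z_y))T_y-\vartheta'(z_y)z_{yy}T\big].
\]
The integrand on the right vanishes unless $0<z_y\le1/2$, and it is bounded by $C\eps^{-3}\chi^2h^2$. By \eqref{eq:ridge}, the last term of \eqref{eq:Qpsi} is therefore $o(1/\eps)$.

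In the first term, $(v_s,v_y)=h(z_s,z_y)/\eps$. Lemma~\ref{lem:eta} gives $a_1\to\rho/b$ and $a_0,a_2\to\rho b$ in $C^2$. By \eqref{eq:tail} and Step 1, only the middle layer contributes in the limit. Since $\int_\R\operatorname{sech}^4=4/3$, we conclude that $\eps Q(\psi)\to\frac43q<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\beta=0$, then $k$ counts the eigenvalues below $\mu=E(\phi)$. The spectrum contains $\mu_g+\gamma_1\mathbb N_0$, so $\mu-\mu_g\le\gamma_1k$. For $\beta>0$, by Lemma~\ref{lem:deficit}(a) it suffices to prove $A\le C(k+1)$; states with bounded $\mu$ need no argument.

Suppose instead that $A_n/(k_n+1)\to\infty$. Then $\eps_n\to0$, since $\eps A\le C$. Lemma~\ref{lem:defect}, \eqref{eq:mass} and \eqref{eq:Fubini} show that, for every $K$,
\begin{equation}\label{eq:small}
\nu_n(K)=o(A_n),\qquad\int_{Z_n\cap K}f_n\,\mathrm{d}\cH=o(A_n),\qquad\cH(Z_n\cap K)\le CA_n .
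\end{equation}

\emph{Step 1: the nodal set is long.} By \eqref{eq:mass}, for some fixed $M$ the set $K_1\cap\{|z|\le M\eps\}$ has area at least $c\eps A$. Choose $\theta_n\to0$ with $\nu(K_2)=o(\theta_nA)$. The points $x\in K_1$ with $\nu(B_\eps(x))>\theta_n$ have area $o(\eps^2A)$, and we discard them. By Lemma~\ref{lem:flat}, each remaining point of the set is within $C\eps$ of an arc of $Z$ of length $\eps$. We can select $cA/\eps$ of these points so far apart that their arcs are disjoint. Hence $\cH(Z_n\cap K_2)\ge cA_n$.

\emph{Step 2: most nodal lines follow geodesics.} For $x\in Z_n$, let $\alpha_{n,x}$ be the maximal unit-speed curve in $Z_n$ that starts at $x$ and has $\{z_n>0\}$ on its left. For $j\ge2$ and $x\in K_2$, let $\Theta_{n,j}(x)$ be the integral of $f_n\circ\alpha_{n,x}$ over the largest time interval about $0$, within $[-j,j]$, on which the curve stays in $K_j$. Motion along $Z_n$ preserves length, so
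\[
\int_{Z_n\cap K_2}\Theta_{n,j}\,\mathrm{d}\cH\le2j\int_{Z_n\cap K_j}f_n\,\mathrm{d}\cH=o(A_n).
\]
By Chebyshev's inequality and a diagonal choice, there are sets $Y_n\subset Z_n\cap K_2$ with $\cH(Y_n)\ge cA_n$ on which $f_n+\Theta_{n,j}\to0$ uniformly, for each fixed $j$.

Suppose $x_n\in Y_n$ and $(x_n,\alpha_{n,x_n}'(0))$ converges. Lemma~\ref{lem:curv} shows that $G\to0$ along $\alpha_{n,x_n}$ for bounded times, as long as the curve stays in a fixed $K_j$. So the curve cannot end there, since $G=-3/4$ at an endpoint of $Z_n$. By \eqref{eq:ode}, Lemma~\ref{lem:eta} and Gr\"onwall's inequality, $\alpha_{n,x_n}$ converges in $C^1_{\rm loc}$ to the maximal geodesic with the limiting initial data.

\emph{Step 3: many lines follow one geodesic.} Push $A_n^{-1}\cH|_{Y_n}$ forward to $K_2\times\mathbb S^1$ by $x\mapsto(x,\alpha_{n,x}'(0))$. A subsequence converges to a nonzero measure. Choose a point of its support, and let $\gamma$ be the maximal geodesic with this initial datum. By Step 2, $\gamma$ is a $C^1_{\rm loc}$ limit of curves in the embedded manifolds $Z_n$. It therefore has no transversal self-intersection. Take the arc given by Lemma~\ref{lem:geo}, its Fermi coordinates, and a compact neighborhood $K$ of the arc.

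Fix $\sigma>0$. By Step 2, the chosen datum has a neighborhood with the following property for large $n$. If $x\in Y_n$ has its datum in this neighborhood, then $\alpha_{n,x}$ traverses, within a fixed time, a graph over $I$ of $C^1$ norm at most $\sigma$. Such points $x$ have total length at least $c_\sigma A_n$, whereas those leading to any one graph have bounded length. Hence $Z_n$ contains at least $c'_\sigma A_n$ distinct graphs of this kind. They are disjoint because $Z_n$ is a manifold. Letting $\sigma\to0$ slowly and using \eqref{eq:small}, we obtain graphs $\Gamma_1<\dots<\Gamma_{N_n}$ in $Z_n$ whose $C^1$ norms tend to zero uniformly, with
\begin{equation}\label{eq:many}
\big(k_n+1+\nu_n(K)\big)/N_n\to0 .
\end{equation}

\emph{Step 4: too many negative directions.} Consider the $\lfloor N_n/3\rfloor$ disjoint strips between $\Gamma_{3i-2}$ and $\Gamma_{3i}$. A ball of radius $\eps$ meets a bounded number of graphs, so the $\eps$-neighborhoods of the strips have bounded overlap. For at least half of the strips, this neighborhood has defect at most $C\nu_n(K)/N_n\to0$. Lemma~\ref{lem:strip} applies to any sequence of such strips. So for large $n$ every one of them supports a function with $Q_n<0$. It follows that $k_n+1\ge\frac12\lfloor N_n/3\rfloor$, contradicting \eqref{eq:many}. \qed

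\section{Failure of the ordering by Morse indices}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $d=2$ and $V=|x|^2/2$. There are $\beta_n\to\infty$ and real excited states $\phi_n,\tilde\phi_n$ at interaction strength $\beta_n$ such that
\[
\ind(\phi_n)\to\infty,\qquad\ind(\tilde\phi_n)\le\sqrt{\ind(\phi_n)} ,
\]
while $E(\phi_n)-E_g$ and $\mu(\phi_n)-\mu_g$ stay bounded, and $E(\tilde\phi_n)-E_g$ and $\mu(\tilde\phi_n)-\mu_g$ tend to infinity.
\end{theorem}

The states $\phi_n$ will be pairs of ring solitons. Clustered interfaces with growing index are known for the Allen--Cahn equation on positively curved manifolds \cite{DKWY}. We construct ours by maximizing over the nodes, an idea of Hempel \cite{Hem}.

\begin{lemma}\label{lem:rings}
For $d=2$, $V=|x|^2/2$ and all small $\eps$, there are radial solutions of \eqref{eq:u} with $A\le C$ whose indices tend to infinity as $\eps\to0$.
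\end{lemma}

\begin{proof}
The function $\ell(r)=r\rho^{3/2}$ has a unique, nondegenerate maximum at $r_*=1/\sqrt2$. Fix a small closed interval $I$ about $r_*$. We also use the variable $t=\int_0^r\eta$, in which $|\nabla v|=|v_t|$ and $\mathrm{d}m=2\pi r\eta^3\mathrm{d}t$ for radial functions.

\emph{Construction.} For $r_1\le r_2$ in $I$, let $e(r_1,r_2)$ be the minimum of $F$ over radial $v$ vanishing at $r_1$ and $r_2$. The nonnegative minimizer is unique, because $J$ is strictly convex in $u^2$. Put $\sigma=16\pi/3$. The competitor $\min_i\tanh(|t-t_i|/\eps)$ gives, uniformly,
\[
e(r_1,r_2)\le\sigma(\ell(r_1)+\ell(r_2))+o(1),\qquad e(r,r)\le\sigma\ell(r)+o(1).
\]
For fixed $r_1<r_2$, the minimizers tend to $1$ in measure on $\Omega$. The inequality $\eps v_t^2+h^2/\eps\ge2|hv_t|$ then gives $\liminf e(r_1,r_2)\ge\sigma(\ell(r_1)+\ell(r_2))$. Hence the continuous function $e$ is maximal at a pair $r_1<r_2$ with $r_1,r_2\to r_*$.

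By uniqueness and compactness, the minimizer depends continuously on $(r_1,r_2)$ in the energy norm. So $e$ is differentiable for $r_1<r_2$, and its derivatives are found by transporting the minimizer with a radial diffeomorphism. This gives Hadamard's formula
\[
\partial_{r_i}e=2\pi\eps r_i\eta(r_i)^2\big(v_r(r_i+)^2-v_r(r_i-)^2\big).
\]
At the maximum the one-sided slopes agree in absolute value. Changing the sign of $v$ on $(r_1,r_2)$ thus produces a solution on $\R^2$ with $F(v)\le C$. It is nonzero, so by ODE uniqueness it vanishes identically on no interval. By the strong maximum principle its only zeros are $r_1$ and $r_2$. From \eqref{eq:mass} we get $A\le C$.

\emph{The index.} Any limit of $v(t_i+\eps\,\cdot)$ is a finite-energy solution of $v''+2v(1-v^2)=0$ vanishing at $0$, hence equals $\pm\tanh$. The convergence is in $C^1_{\rm loc}$, so $L:=(t_2-t_1)/\eps\to\infty$. Set
\[
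P=\eps^{-2}h^2-v_t^2=-\eps^{-2}h^2G,\qquad\lambda=\partial_t\log(r\eta^3).
\]
The equation gives $P_t=2\lambda v_t^2$. On $I$ we have $\lambda_t\le-c$, and $\lambda$ vanishes at one point $t_0$. At the ends of $I$, Lemma~\ref{lem:eta} applied to $|u|$ and $\eta$ gives $h=O(\eps^2)$, so $P=O(\eps^2)$. Integrating from the ends towards $t_0$ shows that $P\ge-C\eps^2$ on $I$.

One of the zeros satisfies $|t_i-t_0|\ge L\eps/2$. For $|t-t_i|\le2\eps$ we then have $|\lambda|\ge cL\eps$ and $v_t^2\ge c\eps^{-2}$. The same integration gives $P\ge cL$ for $|t-t_i|\le\eps$.

Let $\zeta(r)$ be a cutoff supported in $I$ and equal to $1$ near $r_*$. Let $p$ be a trigonometric polynomial of degree at most $j$ in the polar angle. By \eqref{eq:Qh} and $\int h^2\dm\le C\eps$,
\[
Q(h\zeta p)=\int\big(h^2|\nabla(\zeta p)|^2-2hP\zeta^2p^2\big)\dm\le\eps\big(C(1+j^2)-cL\big)\|p\|^2_{L^2(\mathbb S^1)} .
\]
Hence $k+1\ge c\sqrt L\to\infty$.
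\end{proof}

The next lemma adapts the Gromov--Guth lower bound for min-max levels, in the form used for the Allen--Cahn energy by Gaspar and Guaraco \cite{GG}.

\begin{lemma}\label{lem:minmax}
Let $d=2$. For large $\beta$ and $1\le j\le c\beta$, there is a stationary state of index at most $j$ with $E(\phi)-E_g\ge c\sqrt j$ and $\mu(\phi)-\mu_g\ge c\sqrt j$.
\end{lemma}

\begin{proof}
Rescale an arbitrary $\phi\in S$ with $\eps=1/\mu_g$. By \eqref{eq:LM}, $E(\phi)-E_g=F(v)/(2\int\eta^2)$. Choose $j$ disjoint squares $R_i\subset K_0$ of side $l=c/\sqrt j\ge\eps$, and put $\Psi(v)=\int_0^v|1-\tau^2|\,\mathrm{d}\tau$. Note that $|\Psi(v)|+h^2\ge c$. If $\int_{R_i}\Psi(v)\,\mathrm{d}x=0$, the $L^1$ Poincar\'e inequality gives
\[
cl^2\le\int_{R_i}\big(|\Psi(v)|+h^2\big)\mathrm{d}x\le C(l+\eps)\int_{R_i}\big(\eps|\nabla v|^2+\eps^{-1}h^2\big)\dm .
\]
Thus $E(\phi)-E_g\ge c\sqrt j$ at every zero of the odd continuous map $\phi\mapsto(\int_{R_i}\Psi(v))_{i\le j}\in\R^j$.

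By the Borsuk--Ulam theorem, every cycle in the nonzero class of $H_j(S/{\pm};\mathbb Z_2)$ contains such a zero. So the min-max level of this class is at least $E_g+c\sqrt j$. Since $X$ embeds compactly in $L^2\cap L^4$, the smooth functional $E$ on $S/{\pm}$ satisfies the Palais--Smale condition and has Fredholm Hessians. Under these conditions, the min-max level of a homology class of degree $j$ contains a critical point of index at most $j$ \cite{Vit,Gho}. The bound for $\mu$ follows from Lemma~\ref{lem:deficit}(a),(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $\phi_n$ from Lemma~\ref{lem:rings} with $\eps_n\to0$. Then $\beta_n=\eps_n^{-2}\int u_n^2\to\infty$, and Lemma~\ref{lem:deficit}(a) gives the bounds for $\phi_n$. Take $\tilde\phi_n$ from Lemma~\ref{lem:minmax} with $j=\lfloor\min\{\sqrt{\ind(\phi_n)},c\beta_n\}\rfloor$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

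For real states of a repulsive condensate in a planar harmonic trap, the index controls the excitation energy. Every linearly stable steady state of the index-$k$ CGAD therefore lies in a window above the ground state whose width does not depend on $\beta$. In the isotropic trap, on the other hand, a search up to any fixed index misses some states of bounded excitation energy at suitably large $\beta$.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:minmax}, for large $\beta$ and $1\le k\le c\beta$, the largest excitation energy among planar states of index at most $k$ lies between $c\sqrt k$ and $Ck$. The dependence on $\beta$ is thus optimal, but we have not determined the optimal power of $k$. The constant $C$ comes from a compactness argument and is not explicit. We have not proved the linear bound in three dimensions, where Lemma~\ref{lem:defect} holds but the nodal curves become surfaces. Complex-valued states and other traps are not covered.

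\appendix

\section{Proof of Lemma~\ref{lem:eta}}\label{app:eta}

Let $B\Subset U$ be a ball and $e_1$ its first Dirichlet eigenfunction, with maximum $1$. There is $\tau_0>0$ such that $\tau e_1$ is a subsolution for all $\tau\le\tau_0$ and all small $\eps$. Increasing $\tau$ from $0$ and using the strong maximum principle, we get $w_\eps\ge\tau_0e_1$. So $w_\eps\ge c$ locally.

Since $\rho>0$, we can solve recursively for smooth $b_i$ such that $w^N=\sqrt\rho+\sum_{1\le i<N}\eps^{2i}b_i$ satisfies the equation up to $O(\eps^{2N})$ in $C^\infty_{\rm loc}$. The difference $\xi=w_\eps-w^N$ satisfies
\[
\eps^2\Delta\xi-2\big(w_\eps^2+w_\eps w^N+(w^N)^2-\rho\big)\xi=O(\eps^{2N}),
\]
and the coefficient in parentheses is locally at least $c$. On a small ball about $x^0$, compare $|\xi|$ with $C\eps^{2N}+Ce^{-c'/\eps}\sum_i\cosh(c''(x_i-x_i^0)/\eps)$. This gives $\xi=O(\eps^{2N})$ locally. Interior estimates at scale $\eps$ yield $D^j\xi=O(\eps^{2N-j})$, and $N$ is arbitrary.

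\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Let $z(x)=0$. Put $\tilde z=z(x+\eps\,\cdot)/\eps$, $\tilde G=G(x+\eps\,\cdot)$ and $\omega^2=\eps f(x)=\nu(B_\eps(x))+\eps^2$. Since $h\ge c$ on $B_\eps(x)$,
\[
\|D^2\tilde z\|_{L^2(B_1)}\le C\omega,\qquad\|\tilde G\|_{L^1(B_1)}\le C\omega^2 .
\]
The function $\tilde G$ is bounded and $|D\tilde G|\le C(|D^2\tilde z|+\eps)$, so $\|\tilde G\|_{H^1(B_1)}\le C\omega$. By \eqref{eq:z},
\[
\Delta\tilde z=2\eta^2v\tilde G-2\eps\,(D\log\eta)\cdot D\tilde z,
\]
with coefficients evaluated at $x+\eps\,\cdot$. The right side has $H^1(B_1)$ norm at most $C\omega$. Interior regularity and the Sobolev embedding in the plane give
\[
\|D^2\tilde z\|_{L^6(B_{3/4})}\le C\|D^2\tilde z\|_{H^1(B_{3/4})}\le C\omega .
\]
Now regard \eqref{eq:Bochner} as a linear equation for $\tilde G$, with principal part $\Delta$ and bounded lower-order coefficients. Its right side is $O(|D^2\tilde z|^2+\eps^2)$, which has $L^3(B_{3/4})$ norm at most $C\omega^2$. The interior $W^{2,3}$ estimate yields
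\[
\|\tilde G\|_{C^1(B_{1/2})}\le C\big(\|\tilde G\|_{L^1(B_1)}+\omega^2\big)\le C\omega^2 .
\]
This is the first assertion.

For the second, let $\mathbf n=Dz/|Dz|$. The divergence of $\nabla z/|\nabla z|$ with respect to $m$ can be computed in two ways:
\[
\eta^{-1}\big(\operatorname{div}\mathbf n+3\partial_{\mathbf n}\log\eta\big)=\frac{\cL z}{|\nabla z|}-\frac{\langle\nabla z,\nabla G\rangle}{2|\nabla z|^3}.
\]
On $Z$ we have $\cL z=0$, so the right side is $O(f)$. Since $\alpha''=-(\operatorname{div}\mathbf n)\mathbf n$, this proves \eqref{eq:ode}.

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

Let $\Phi=\log w$. Since $D^2\rho<0$, we have $D^2\Phi<-\frac23D\Phi\otimes D\Phi$. A unit-speed geodesic $\gamma$ with unit normal $\mathbf n$ has curvature $\kappa=\partial_{\mathbf n}\Phi$. The second variation of weighted length in the direction $\varphi\mathbf n$ is
\[
q(\varphi)=\int w\Big(\varphi'^2-\big(\kappa^2-D^2\Phi(\mathbf n,\mathbf n)\big)\varphi^2\Big)\mathrm{d}s,
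\]
where $\kappa^2-D^2\Phi(\mathbf n,\mathbf n)>0$. By ODE uniqueness, a geodesic without transversal self-intersections is either injective or a periodic parametrization of a simple closed curve.

Suppose $\gamma$ is injective. Then $\int\mathrm{d}s/w$ diverges at both ends of its maximal interval. At an infinite end this follows from $w\le1$. At a finite end $s_*$ the curve reaches $\partial\Omega$, so $w\le C|s-s_*|^{3/2}$. Hence there are compactly supported $\varphi$, equal to $1$ on a fixed interval, with $\int w\varphi'^2$ arbitrarily small. For these, $q(\varphi)<0$.

Suppose $\gamma$ is closed, of length $\Lambda$. Along $\gamma$ we have $\Phi''=D^2\Phi(\gamma',\gamma')+\kappa^2\le\kappa^2-\frac23\Phi'^2$. The substitution $\varphi=w^{-1/2}\psi$ gives
\[
q(\varphi)=\int\psi'^2+\Big(\tfrac12\Phi''+\tfrac14\Phi'^2-\kappa^2+D^2\Phi(\mathbf n,\mathbf n)\Big)\psi^2\le\int\psi'^2-\kappa^2\psi^2 .
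\]
Let $\psi$ be one arch of a sine of height $1$, on an arc of length $3\Lambda/4$. Then $\int\psi'^2=2\pi^2/(3\Lambda)$. The average of $\int\kappa^2\psi^2$ over all positions of the arc is $\frac38\int\kappa^2\ge3\pi^2/(2\Lambda)$, because $\int|\kappa|\ge2\pi$. So $q<0$ for some position, and a slightly longer arc has the required properties.

\end{document}
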